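# Sharp Sample Thresholds for Radius PRMs in High-Dimensional Box-Shaped Hallways

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covering arguments bound the number of samples a radius PRM needs to cross a narrow passage, but they loosen as the dimension grows. We find the true number for two box-shaped rooms joined by a box-shaped hallway, with the start and goal at the centers of the hallway's mouths. We let the dimension $d$ tend to infinity, fix the connection radius, and keep all widths between positive constants. The hallway may have any length from just over one radius to polynomial in $d$. The success probability jumps from zero to an explicit positive limit when the expected number of samples per connection ball passes an explicit constant. This constant is built from the Dirichlet eigenvalues of the two cross-sections, and the hallway affects it only if its length is at least of order $\sqrt d\ln d$ radii. On the benchmark of Shaw et al., with fixed clearance $\delta<1/2$, radius $2\delta$ and fixed failure probability, their bound is too large by a factor $\Theta(4^d d^2\log d)$. Our results are asymptotic in $d$ and do not cover KNN PRMs.

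## 1 Introduction

A task and motion planner must decide how many samples to give each of its motion planning subproblems. Shaw et al. [1] answer this for radius PRMs by counting the random samples needed to cover the free space with small balls. They test the answer on two rooms joined by a hallway and find that it becomes less accurate with every added dimension. They suggest two remedies: tightening the covering estimate of Blumer et al. [2], and describing passages that are narrow in only some directions. To judge either remedy, we need to know how many samples the PRM really requires.

This paper computes that number, to within a factor $1+o(1)$, for box-shaped hallways as $d\to\infty$. The relevant quantity is the mean degree $D$, the expected number of samples in a ball of the connection radius $r$. Suppose the hallway has length $L$ and widths $w_j$, and the rooms have widths $a_j$. For fixed $r$, widths between positive constants, polynomial length and a query joining the centers of the two mouths, the critical mean degree satisfies

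$$\ln D_c=\lim_{d\to\infty}\max\left\{\frac{\pi^2r^2}{2d}\sum_{j\ge2} a_j^{-2},\ \ \frac{\pi^2r^2}{2d}\sum_{j\ge2} w_j^{-2}-\frac{r^2d\ln^2d}{8L^2}\right\}.$$

Below $D_c$ the PRM fails with probability tending to one. Above it, the success probability tends to the square of the survival probability of a Poisson branching process.

Our argument builds on Penrose's comparison of high-dimensional continuum percolation with a branching random walk [3]. In unbounded space his threshold is $1$. Walls raise the threshold, and a query asks for more than a large cluster, since two prescribed points must be joined.

The formula has three consequences for this family of problems. A constant mean degree suffices, whereas the covering bound asks for more than $4^d$. Unequal widths enter through a single number, the mean of $w_j^{-2}$. Finally, on the benchmark of [1] the hallway is not the bottleneck at all in high dimension: the rooms set the threshold.

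## 2 Background and Problem Formulation

**Definition 1 (Hallway Problem).** The free space $X_{free}\subset\mathbb R^d$ is the union of a hallway, a room,

$$H=\left[-\tfrac L2,\tfrac L2\right]\times\prod_{j=2}^d\left[-\tfrac{w_j}2,\tfrac{w_j}2\right],\qquad R_+=\left[\tfrac L2,\tfrac L2+a_1\right]\times\prod_{j=2}^d\left[-\tfrac{a_j}2,\tfrac{a_j}2\right],$$

and the opposite room $R_-=-R_+$. The start is $x_s=(-L/2,0,\dots,0)$ and the goal is $x_g=-x_s$.

The radius PRM draws $n$ independent uniform samples from $X_{free}$. It joins two vertices, including $x_s$ and $x_g$, if they are within Euclidean distance $r$ and the segment between them lies in $X_{free}$. It *succeeds* if $x_s$ and $x_g$ are connected. As in [1], we write $\mathrm P(B_r)=\operatorname{vol}(B_r)/\operatorname{vol}(X_{free})$.

We study a sequence of hallway problems with $d\to\infty$, under the following standing assumptions.

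- **(A1)** The radius $r$ is fixed. All $w_j$ and $a_j$ lie in a fixed interval $[w_{\min},a_{\max}]\subset(0,\infty)$, and $w_j\le a_j$ for $j\ge2$.
- **(A2)** We have $r<L\le d^{O(1)}$, and $L/(r\sqrt d\ln d)\to\ell\in[0,\infty]$.
- **(A3)** The following limits exist:
$$\kappa_H=\lim\frac{\pi^2r^2}{2d}\sum_{j\ge2}w_j^{-2},\qquad \kappa_R=\lim\frac{\pi^2r^2}{2d}\sum_{j\ge2}a_j^{-2}.$$

The sum $\pi^2\sum_j w_j^{-2}$ is the lowest Dirichlet eigenvalue of the hallway's cross-section. We set

$$D_c=\exp\max\left\{\kappa_R,\ \kappa_H-\frac1{8\ell^2}\right\}>1,$$

where the second entry is $-\infty$ if $\ell=0$. Let $\theta(D)$ be the largest solution of $\theta=1-e^{-D\theta}$. This is the survival probability of a Galton–Watson process with Poisson($D$) offspring.

Outside Theorem 1 and Section 5, we rescale so that $r=1$. We write $B$ for the unit ball, $\omega=d^{-d/2+o(d)}$ for its volume, and $\xi$ for a uniform point of $B$. The *free walk* has independent steps distributed as $\xi$. We also replace the samples by a Poisson process $\Pi$ on $X_{free}$ of *mean degree* $D$, meaning intensity $D/\omega$. Here $D$ is a constant.

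## 3 A Lower Bound from the Walls

We begin with the reason a PRM fails. The expected number of roadmap paths with $t$ edges is $D^t$ times a probability for the free walk. Each coordinate of a step has size about $d^{-1/2}$, so no single wall matters much. However, there are $2(d-1)$ walls, and together they remove a constant fraction of the paths at every step. All proofs are in the supplement.

**Lemma 1 (Walls Shrink the Averaging Operator).** Let $\Omega$ be the infinite tube along the first axis with the cross-section of the hallway, and let $\kappa=\kappa_H$. Fix $u\ge0$ and put $\lambda=\sqrt{2ud}$. The operator

$$(A_\lambda F)(x)=\mathbf E\left[e^{\lambda\xi_1}F(x+\xi)\,1_\Omega(x+\xi)\right]$$

on $L^2(\Omega)$ has norm at most $e^{u-\kappa}+o(1)$. The same holds for the cross-section of the rooms, with $\kappa=\kappa_R$.

With $u=0$, this says that clusters die out when $D<e^{\kappa_R}$. It does not rule out crossing a hallway in which clusters die out, because about $d^{d/2}$ samples lie at the mouth and each has a chance to get through. The factor $e^{\lambda\xi_1}$ shows that this chance is at most about $\exp(-L\sqrt{2d(\kappa_H-\ln D)})$. Balancing these two quantities gives the term $1/(8\ell^2)$.

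**Proposition 1 (Failure Below the Threshold).** If $D<D_c$, the success probability tends to $0$. For every $D$, it is at most $\theta(D)^2+o(1)$.

## 4 A Matching Upper Bound

To show that the PRM succeeds, we grow a large cluster from each end of the query and join the two in the middle of the hallway. Each cluster follows a random path designed to avoid the walls as cheaply as possible.

Let $Q$ be the law of a random path $Y_0=x_s,Y_1,\dots,Y_T$, with $T\le d^{O(1)}$. Suppose that, given the past, step $t$ has density $q_t$ with respect to the uniform law on $B$. For constants $c,\eta>0$ and $0<\beta<\mu<1/2$, define

$$N_0=1,\qquad N_t=\min\left\{d^{\mu d},\ DN_{t-1}/q_t\right\},$$

$$E=\left\{x:\ -a_1/2\le x_1<0,\ \ |x_j|\le w_j/2-\eta\ \text{ for } j\ge2\right\}.$$

We think of $N_t$ as the number of roadmap paths that resemble the given one. The cap $d^{\mu d}$ keeps them too sparse to run into each other.

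**Definition 2 (Guide).** A path $(y_0,\dots,y_t)$ with $y_0=x_s$ is *good* if:

- **(G1)** its edges lie in $X_{free}\cap\{x_1<0\}$ and have lengths in $[1/2,1]$;
- **(G2)** its non-consecutive vertices are more than $1$ apart;
- **(G3)** $N_i\ge\min\{e^{ci},d^{\beta d}\}$ for all $i\le t$;
- **(G4)** $y_t\in E$ if $t=T$.

We call $Q$ a *guide* if $e^{cT}\ge d^{\beta d}$, the full path is good with probability $1-o(1)$, and, for each fixed $k$, the first $k$ steps are within total variation distance $o(1)$ of the free walk.

**Lemma 2 (Guides Grow Clusters).** Suppose $D>1$ and a guide exists. With probability at least $\theta(D)-o(1)$, the roadmap on $\Pi\cap\{x_1<0\}$ connects $x_s$ to at least $d^{\beta d-1}$ points of $E$ that are pairwise more than $1$ apart.

**Lemma 3 (Guides Exist Above the Threshold).** If $D>D_c$, there is a guide with $\beta>1/4$ and $\eta\le w_{\min}/10$.

This guide has three phases. It first backs into the room, where the population grows until it nears the cap. It then contracts toward the axis, losing only a factor $d^{o(d)}$. Finally, it travels half the hallway, losing less than $d^{d/4}$. The exponent $1/4$ is what a birthday argument needs.

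**Lemma 4 (Large Clusters Merge).** Fix $\beta>1/4$, $\varepsilon>0$ and $0<\eta\le w_{\min}/10$. Let $S\subset E$ and $S'\subset-E$ each consist of at least $d^{\beta d-1}$ points that are pairwise more than $1$ apart. A Poisson process of mean degree $\varepsilon$ provides a roadmap path from $S$ to $S'$ with probability $1-o(1)$, uniformly in $S$ and $S'$.

These three lemmas and Proposition 1 give our main result.

**Theorem 1 (Sharp Threshold for Radius PRMs).** Assume (A1)–(A3), and let the PRM use $n$ independent uniform samples, where $n\,\mathrm P(B_r)\to D\in(0,\infty)$ as $d\to\infty$. Then

$$\mathbf P(\text{success})\longrightarrow\begin{cases}0&\text{if } D<D_c,\\ \theta(D)^2&\text{if } D>D_c.\end{cases}$$

Since $D_c>1$, we have $\theta(D_c)>0$. The limit is therefore discontinuous at the threshold.

## 5 Bound Tightness in the Narrow Hallway Problem

The benchmark of Shaw et al. has $L=1$, unit cubes as rooms, and $w_j=2\delta$ with $\delta<1/2$. For clearance $\delta$, their Theorem 1 prescribes $r=2\delta$ and

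$$n_{\rm cov}=\max\left\{\frac4p\log_2\frac2\gamma,\ \frac{8d}p\log_2\frac{13}p\right\},\qquad p=\mathrm P(B_{\delta/2}).$$

Let $n^*$ be the least number of samples for which this PRM succeeds with probability at least $1-\gamma$.

**Corollary 1 (Exact Sample Count on the Benchmark).** Fix $\delta\in(0,1/2)$ and $\gamma\in(0,1)$, and put

$$D^*=\max\left\{e^{2\pi^2\delta^2},\ \frac{-\ln\left(1-\sqrt{1-\gamma}\right)}{\sqrt{1-\gamma}}\right\}.$$

As $d\to\infty$,

$$n^*=(1+o(1))\frac{D^*}{\mathrm P(B_{2\delta})},\qquad \frac{n_{\rm cov}}{n^*}=(4+o(1))\,\frac{4^d\,d^2\log_2d}{D^*}.$$

For the clearances tested in [1], the constants are as follows.

| $\delta$ | 0.499 | 0.25 | 0.125 | 0.0625 |
|---|---|---|---|---|
| $D_c$ | 136.3 | 3.43 | 1.36 | 1.08 |
| $D^*$ for $\gamma=0.01$ | 136.3 | 5.32 | 5.32 | 5.32 |

The threshold grows with $\delta$ because the radius $2\delta$ grows relative to the rooms.

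No improvement of the covering estimate can remove the factor $4^d$. A $\delta/2$-net must meet the ball of radius $\delta/2$ at the origin, and that ball is empty with probability $(1-p)^n$. Any valid bound for such nets therefore needs $n\ge(1-o(1))\,4^d\ln(1/\gamma)/\mathrm P(B_{2\delta})$.

The hallway's widths appear in the threshold only when $\ell^2>1/(8(\kappa_H-\kappa_R))$. If we lengthen the benchmark until $\ell=\infty$, keeping $L$ polynomial, then $D_c=e^{\pi^2/2}\approx139$ for every $\delta<1/2$. If only a fraction $f$ of that hallway's widths equal $2\delta$ and the rest equal $1$, then

$$\ln D_c=f\pi^2/2+2(1-f)\pi^2\delta^2.$$

## 6 Related Work

Finite-sample guarantees for PRMs usually place a sample in each of a family of clearance balls. Kavraki et al. [4] do this along one path, while Tsao et al. [5] and Shaw et al. [1] use nets of the whole space. With connection radius $2\delta$, filling a prescribed ball of radius at most $\delta$ already requires a mean degree of order $2^d$. These guarantees hold for all environments of a given clearance, which ours do not. Hsu et al. [6] describe passages through visibility and observe that the number of narrow directions matters.

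The closest motion planning result is due to Solovey and Kleinbort [7]. They use continuum percolation to find a critical radius of order $n^{-1/d}$ for fixed $d$. Their radius vanishes relative to the clearance, so the shape of the passage does not affect their threshold.

The closest mathematical result is Penrose's [3]. For a Poisson process of mean degree $D$ on all of $\mathbb R^d$, he shows that the origin lies in an infinite cluster with probability tending to $\theta(D)$ as $d\to\infty$. We take the coupling with a branching random walk from his work. Hu [8] studies connectivity of random geometric graphs uniformly in the dimension, on spheres, where there are no walls.

Several other ingredients are classical. Dirichlet eigenvalues determine criticality for branching diffusions with absorption [9], and operator norms do so for random graphs with conditionally independent edges [10]. Weighting a tree along a distinguished path follows Lyons et al. [11]. Merging large clusters with a small amount of fresh randomness follows Ajtai et al. [12].

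## 7 Conclusion

We have determined the limiting success probability of a radius PRM in box-shaped hallways under (A1)–(A3), except at $D=D_c$ itself. This gives the exact asymptotic slack of the covering bound on its own benchmark, and it identifies one parameter that summarizes unequal widths.

Our error terms decay slowly, so the theorem does not predict the experiments of [1], which have $d\le6$. It also uses the central position of the start and goal. In future work we would like to obtain useful error bounds in moderate dimension and to treat off-center queries, curved passages and KNN PRMs.

## Supplemental Proofs

### A.1 Preliminary Estimates

We use two standard results. The Mecke formula [13] says that an expected sum over tuples of distinct Poisson points is an integral against the product intensity, with the remaining points again Poisson. Also, if $Z_k$ is the size of generation $k$ of a Poisson($D$) Galton–Watson process with $D>1$, then $D^{-k}Z_k$ converges almost surely to a limit $W_\infty$ with $\mathbf P(W_\infty>0)=\theta(D)$ [14].

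An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/d$. Put $m=(\ln d)/\sqrt d$, and let $S_k$ be the sum of $k$ free steps.

**(F1)** The moments $\mathbf E\xi_1^{2k}=(2k-1)!!/\prod_{i=1}^k(d+2i)$ are at most those of $N(0,1/d)$. Hence $\mathbf Ee^{\lambda\xi_1}\le e^{\lambda^2/(2d)}$ and $\mathbf Ee^{d\xi_1^2/4}\le\sqrt2$.

**(F2)** Stirling's formula gives $(2\pi e/d)^{d/2}/(2\sqrt d)\le\omega\le(2\pi e/d)^{d/2}$. So the density of $\xi$ is at most $2\sqrt d$ times that of $N(0,I/d)$.

Given bounded numbers $\nu_j$, call $\xi$ *typical* if

$$\max_{j\ge2}|\xi_j|\le m\quad\text{and}\quad\Big|\sum_{j\ge2}\nu_j^2(\xi_j^2-1/d)\Big|\le d^{-1/4}.$$

By Gaussian tail bounds and Bernstein's inequality, $\xi$ is typical w.o.p. This remains true given any value of $\xi_1$ in $[-2m,2m]$, because the other coordinates are then uniform in a $(d-1)$-ball of radius $1-O(m^2)$.

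**(F3)** If $|z|\ge1/2$, then $B\cap(z+B)$ lies in a ball of radius $\sqrt{15/16}$. So $\mathbf P(|\xi-z|\le1)\le(15/16)^{d/2}$.

Let $\sigma_k=\sup_z\mathbf P(|S_k-z|\le1)$, which is non-increasing in $k$. Conditioning on the first step gives $\sigma_2\le2^{-d}+(15/16)^{d/2}$. For $k_0=\lfloor d/\ln d\rfloor$, (F2) gives

$$\sigma_{k_0}\le(2\sqrt d)^{k_0}(e/k_0)^{d/2}=d^{-d/2+o(d)}.$$

We also use the convex set

$$\Gamma=\left[-\tfrac L2-a_1,\tfrac L2+a_1\right]\times\prod_{j\ge2}\left[-\tfrac{w_j}2,\tfrac{w_j}2\right]\subset X_{free}.$$

### A.2 Proofs of Lemma 1 and Proposition 1

*Proof (Lemma 1).* We treat the hallway; the proof for the rooms is identical. Put $\nu_j=\pi/(w_j+4m)$ and $h(x)=\prod_{j\ge2}\cos(\nu_jx_j)$, which is positive on $\Omega$. Write $A_\lambda=A'+A''$, where $A'$ keeps only typical steps.

If $x\in\Omega$ and $\xi$ is typical, then $h(x+\xi)>0$. Dropping the indicator of $\Omega$ can therefore only increase $A'h(x)$. We average over the signs of $\xi_2,\dots,\xi_d$ and use (F1), together with $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$:

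$$A'h(x)\le h(x)\,\mathbf E\Big[e^{\lambda\xi_1}\prod_{j\ge2}\cos(\nu_j\xi_j);\ \xi\text{ typical}\Big]\le e^{u-\kappa+o(1)}h(x).$$

The adjoint of $A'$ is the same operator with $-\lambda$ in place of $\lambda$, so it obeys the same bound. The Schur test gives $\|A'\|\le e^{u-\kappa+o(1)}$.

The operator $A''$ is dominated by convolution with a measure of mass at most $(\mathbf Ee^{2\lambda\xi_1})^{1/2}\,\mathbf P(\xi\text{ not typical})^{1/2}=o(1)$. ∎

*Proof (Proposition 1).* The expected number of start–goal paths through exactly $t$ samples is at most $D^t\,\mathbf P(|x_s+S_t-x_g|\le1)$. By (F3), this tends to $0$ for each fixed $t\ge1$. The case $t=0$ is impossible because $L>1$. So paths of bounded length can be ignored.

*Case $D<e^{\kappa_R}$.* The free space lies in the tube with the rooms' cross-section. The expected number of paths through $t$ samples is at most

$$\frac{D^t}\omega\left\langle1_{x_s+B},\,A_0^{t-1}1_{x_g+B}\right\rangle\le D\,(D\|A_0\|)^{t-1}.$$

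By Lemma 1, $D\|A_0\|$ is eventually below a constant less than $1$. We sum over $t>k$, then let $d\to\infty$ and afterwards $k\to\infty$. The success probability tends to $0$.

*Case $\ln D<\kappa_H-1/(8\ell^2)$.* Choose $u$ with $1/(8\ell^2)<u<\kappa_H-\ln D$, and put $\lambda=\sqrt{2ud}$. Let $F_-$ and $F_+$ be the parts of $H$ within distance $1$ of its left and right ends.

On a successful path, take the first vertex with $x_1\ge L/2$ and the last earlier vertex with $x_1\le-L/2$. The vertices strictly between them form a path of samples in $H$ from $F_-$ to $F_+$. The expected number of such paths is at most

$$\frac D\omega\sum_{t\ge0}D^te^{-\lambda(L-2)}\langle1_{F_-},A_\lambda^t1_{F_+}\rangle\le\frac{Da_{\max}^{d-1}}\omega\,e^{-\lambda(L-2)}\sum_{t\ge0}(D\|A_\lambda\|)^t.$$

The last sum is bounded by Lemma 1, and the prefactor is $d^{d/2+o(d)}$. Since $\lambda(L-2)/(d\ln d)\to\ell\sqrt{2u}>1/2$, the expectation tends to $0$.

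*The bound $\theta(D)^2$.* Let $\theta_k=\mathbf P(Z_k>0)$. In a breadth-first search from $x_s$, each vertex reveals $\Pi$ on a new region of volume at most $\omega$. So the search reaches depth $k$ with probability at most $\theta_k$. Stop it there. Given its outcome, a search from $x_g$ among the unrevealed samples also reaches depth $k$ with probability at most $\theta_k$.

If the shortest start–goal path has more than $2k$ edges, both events occur. The success probability is therefore at most $\theta_k^2+o(1)$, and $\theta_k\to\theta(D)$. ∎

### A.3 Proof of Lemma 2

Write $J_{i,t}=q_{i+1}\cdots q_t$. We build a branching process, show that it is large, and then show that most of it belongs to the roadmap.

*The tree.* A particle of generation $t$ is a good path $(y_0,\dots,y_t)$, located at $y_t$. Its weight is $1/N_t$. The children of a particle of generation $t-1$ form a Poisson process on its good extensions, with intensity $(D/\omega)\varrho_t$, where

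$$\varrho_t=\frac{q_tN_t}{DN_{t-1}}\le1.$$

Since $D^t\varrho_1\cdots\varrho_t=J_{0,t}N_t$, the Mecke formula gives, for every $F\ge0$,

$$\mathbf E\sum_{\text{generation }t}\frac{F(y_0,\dots,y_t)}{N_t}=\mathbf E_Q\left[F(Y_0,\dots,Y_t);\ (Y_0,\dots,Y_t)\text{ good}\right].\tag{1}$$

*Its total weight.* Let $W_t$ be the total weight of generation $t$. Given the earlier generations, $W_t$ is a Poisson sum with mean at most $W_{t-1}$. By (1), the expected deficits add up to $Q(\text{not good})=o(1)$.

By (1) and (G3), the conditional variance has expectation $\mathbf E\sum N_t^{-2}\le e^{-ct}+d^{-\beta d}$. Orthogonality of martingale increments now gives

$$\mathbf E|W_T-W_k|\le\Big(\sum_{t>k}e^{-ct}\Big)^{1/2}+o(1).$$

Our tree is a thinning of a Galton–Watson tree with free steps. For fixed $k$, a free path of $k$ steps is good and has $J_{0,t}=1+o(1)$ for all $t\le k$, with probability $1-o(1)$. On such a path the cap is inactive, so $\varrho_t=1$ and $N_k=(1+o(1))D^k$. Thus $W_k\to D^{-k}Z_k$ in distribution as $d\to\infty$. Letting $k$ grow shows that $W_T\to W_\infty$ in distribution.

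*Collisions.* Call a particle $(y_0,\dots,y_T)$ *blocked* if some $y_i$ is within distance $1$ of a particle of generation at most $i$ that is not one of its prefixes.

By the Mecke formula, the expected blocked weight is at most the supremum, over good paths, of the probability of being blocked by independent side trees grown from the path's prefixes. Fix a good path and indices $h<i$. We bound the expected number of side particles that are $k$ generations below $y_h$ and within distance $1$ of $y_i$.

- If $k=1$, it is at most $D(15/16)^{d/2}$. This uses (F3) and $|y_i-y_h|\ge1/2$.
- If $2\le k\le k_0$, it is at most $D^{k_0}\sigma_2=e^{-\Omega(d)}$.
- If $k>k_0$, the conditional form of (1) shows that the expected number of particles at depth $k-k_0$ is at most $d^{\mu d}/N_h\le d^{\mu d}$. The count is therefore at most $d^{\mu d}D^{k_0}\sigma_{k_0}=d^{(\mu-1/2)d+o(d)}$.

There are at most $T^3$ triples $(h,i,k)$, so the expected blocked weight is $o(1)$. The unblocked particles therefore have total weight at least $1/d$ with probability at least $\theta(D)-o(1)$. Each weighs at most $d^{-\beta d}$, so there are then at least $d^{\beta d-1}$ of them. They lie in $E$ and are pairwise more than $1$ apart.

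*Coupling with the roadmap.* Generate the tree in breadth-first order, and call the root *real*. When we process a real particle at $y$, consider the part of $y+B$ outside the unit balls around previously processed real particles. We generate the children in this part by thinning $\Pi$, and call them real. All other children, including those of non-real particles, come from independent auxiliary processes.

No region of $\Pi$ is used twice, so the tree has the correct law. By (G1), real particles are connected to $x_s$ in the roadmap on $\Pi\cap\{x_1<0\}$. By (G2) and induction along the path, every unblocked particle is real. ∎

### A.4 Proof of Lemma 4

We first show that a path can be carried across a box, staying close to a straight line in every coordinate, at a cost of only $d^{o(d)}$. Put

$$\tau=\lceil d/\sqrt{\ln d}\rceil,\qquad A=(\ln d)^{1.4},\qquad B'=(1-A/d)B.$$

For $v\in\mathbb R^d$, let $\mathcal Z_v$ be the set of $(\zeta_1,\dots,\zeta_\tau)\in(B')^\tau$ such that, for all $t$,

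$$|\zeta_t+v|\le1,\qquad|\zeta_t-v|\le1,\qquad\|\zeta_1+\dots+\zeta_t\|_\infty\le\eta.$$

**Lemma 5 (Transport).** For fixed $C,\eta>0$, uniformly in $|v|\le C\sqrt d/\tau$,

$$\operatorname{vol}(\mathcal Z_v)\ge e^{-o(d)}\operatorname{vol}(B')^\tau\ge d^{-o(d)}\omega^\tau.$$

*Proof.* The second inequality holds because $A\tau=o(d\ln d)$.

For the first, draw the $\zeta_t$ independently and uniformly from $B'$, as the rows of a matrix. Given the absolute values of the entries, all signs are independent and fair. By (F1), $\sum_t\zeta_{t,j}^2\le4\tau/d$ for every column $j$, with probability $1-o(1)$. Condition on this event.

Given the absolute values, Kolmogorov's inequality shows that the partial sums of one column stay in $[-\eta,\eta]$ with probability at least $1-4\tau/(d\eta^2)=1-o(1)$. Keeping the law of the absolute values, condition the signs of each column on this. The resulting law has density at most $e^{o(d)}$ with respect to the original one.

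Each column's condition is invariant under flipping all of its signs. So each single sign is still fair, and signs in different columns are still independent. The law of one row is therefore at most twice its original law. By (F1),

$$\mathbf P\left(|\langle\zeta_t,v\rangle|>\frac A{4d}\right)\le4\exp\left(-\frac{A^2}{32d|v|^2}\right)\le4\exp\left(-\frac{(\ln d)^{1.8}}{32C^2}\right).$$

Thus w.o.p. every row satisfies $|\zeta_t\pm v|^2\le1-A/d+A/(2d)+C^2(\ln d)/d\le1$. So a law of density at most $e^{o(d)}$ gives $\mathcal Z_v$ probability $1-o(1)$, which proves the claim. ∎

*Proof (Lemma 4).* Split the process into independent processes $\Pi_1,\dots,\Pi_{2\tau-1}$, each of mean degree $p=\varepsilon/(2\tau-1)\le1$. Let $K$ count the sequences $(x,z_1,\dots,z_{2\tau-1},y)$ with $x\in S$, $y\in S'$, $z_i\in\Pi_i\cap\Gamma$, and consecutive distances at most $1$. Each is a roadmap path, because $\Gamma$ is convex.

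Fix $x$ and $y$, and put $v=(y-x)/(2\tau)$. For $\zeta,\zeta'\in\mathcal Z_v$ with equal sums, define

$$z_i=x+iv+\sum_{t\le i}\zeta_t,\qquad z_{2\tau-i}=y-iv+\sum_{t\le i}\zeta'_t\qquad(1\le i\le\tau).$$

These points lie in $\Gamma$ and have consecutive distances at most $1$.

Let $g$ be the density of the image of Lebesgue measure on $\mathcal Z_v$ under the sum map. It is supported in $[-\eta,\eta]^d$. By Cauchy–Schwarz and Lemma 5, the sequences just constructed have volume

$$\int g^2\ge\frac{\operatorname{vol}(\mathcal Z_v)^2}{(2\eta)^d}\ge d^{-o(d)}\omega^{2\tau}.$$

Since $p^{2\tau}=d^{-o(d)}$, we obtain

$$\mathbf EK\ge|S||S'|\,(p/\omega)^{2\tau-1}d^{-o(d)}\omega^{2\tau}\ge d^{(2\beta-1/2)d-o(d)}.$$

By the Mecke formula, $\operatorname{Var}K$ is the expected number of ordered pairs of sequences that share a nonempty set $I$ of the points $z_i$. Fix the first sequence and $I$, and integrate over the second. Each stretch between shared points contributes at most $1$, since $p\le1$. Each of the two end stretches contributes at most $3^d$, since a unit ball holds at most $3^d$ points of $S$ or of $S'$.

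Hence $\operatorname{Var}K\le2^{2\tau}9^d\,\mathbf EK$. Chebyshev's inequality gives $\mathbf P(K=0)=o(1)$, because $\beta>1/4$. ∎

### A.5 Proof of Lemma 3

We need a walk that stays between the walls at the cost found in Lemma 1. We bias the signs of its steps using the Dirichlet eigenfunction, modified near its zeros so that every bias stays small.

Put $\Lambda=\ln^2d$, and define $x_0\in(0,1)$ by $(\pi/2)\tan(\pi x_0/2)=\Lambda$. Let

$$\Psi(x)=\begin{cases}\cos(\pi x/2)&|x|\le x_0,\\ \cos(\pi x_0/2)\,e^{-\Lambda(|x|-x_0)}&|x|>x_0,\end{cases}\qquad G(x,z)=\frac{\Psi(x+z)+\Psi(x-z)}2.$$

Then $\Psi$ is $C^1$, $|\Psi'/\Psi|\le\Lambda$, and $\Psi''\ge-(\pi/2)^2\Psi$ almost everywhere. As a function of $z$, $G$ satisfies the same differential inequality and has derivative $0$ at $z=0$. Variation of constants gives

$$G(x,z)\ge\Psi(x)\cos(\pi z/2)\qquad(0\le z\le1).\tag{2}$$

A *biased move* of size $z$ sends $x$ to $x\pm z$ with probabilities $\Psi(x\pm z)/(2G(x,z))$. We claim that after any sequence of biased moves from $0$, of prescribed sizes at most $1/\Lambda$, the position $x$ satisfies

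$$\mathbf E[1/\Psi(x)]\le6\Lambda.\tag{3}$$

To see this, note that one move takes $V=1/\Psi(x)$ to a value with mean $1/G(x,z)$. Put $\epsilon=\Lambda^2z^2/4$.

- If $|x|\ge x_0+z$, this mean is $V/\cosh(\Lambda z)\le(1-\epsilon)V$.
- Otherwise $V\le e/\Psi(x_0)\le3\Lambda$. By (2), the mean is at most $(1+\epsilon)V\le(1-\epsilon)V+6\Lambda\epsilon$ for large $d$.

Induction proves (3).

*The window walk.* Fix half-widths $b_2,\dots,b_d$ between positive constants, put $b_1=d^{-1/5}$, and fix a scalar drift $v=O(d^{-1/2})$. The window walk is $Y_t=Y_0+tve_1+U_t$, with $U_0=0$. One step proceeds as follows.

1. Draw $z_1$ from the law of $|\xi_1|$ conditioned on $|\xi_1|\le m$. Apply a biased move of size $z_1/b_1$ to $U_{t,1}/b_1$. If $\zeta=\pm z_1$ is the resulting increment of $U_{t,1}$, the step has first coordinate $v+\zeta$.
2. Draw $(z_2,\dots,z_d)$ from the law of $(|\xi_2|,\dots,|\xi_d|)$ given $\xi_1=v+\zeta$.
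3. Independently for $j\ge2$, apply a biased move of size $z_j/b_j$ to $U_{t,j}/b_j$.

Put $\nu_j=\pi/(2b_j)$ and $\kappa_b=\frac1{2d}\sum_{j\ge2}\nu_j^2$.

**Lemma 6 (Cost of the Window Walk).** Over polynomially many steps, the following hold with uniform error terms.

1. Always, $q_t\le e^{o(d)}$.
2. W.o.p., $|U_{t,j}|\le(1+o(1))b_j$ for all $t$ and $j$, and $\|U_t\|_\infty=o(1)$ for $t\le d^{0.9}$.
3. W.o.p., $\ln J_{i,t}\le(t-i)(\kappa_b+dv^2/2+o(1))+o(d\ln d)$ for all $i\le t$.
4. Suppose $|v|\le1/d$. Then w.o.p. $\ln J_{0,t}\le t(\kappa_b+o(1))$ for all $t$. Also, any fixed number of initial steps is within total variation distance $o(1)$ of the free walk.

*Proof.* The density of $\xi_1$ is $f(y)\propto(1-y^2)^{(d-1)/2}$, so $\ln f(y)=\ln f(0)-dy^2/2+o(1)$ for $|y|\le2m$. The conditioning in step 1 contributes a factor $1+o(1)$ to $q_t$. So does the biased sign of $\zeta$, because $\Lambda m/b_1=o(1)$. The shift by $v$ contributes $f(\zeta)/f(\zeta+v)$. Therefore

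$$q_t=\exp\left(dv\zeta+\frac{dv^2}2+o(1)\right)\prod_{j\ge2}\frac{\Psi(U_{t,j}/b_j)}{G(U_{t-1,j}/b_j,\ z_j/b_j)}.\tag{4}$$

The $j$th factor is at most $e^{2\Lambda z_j/b_j}$, and $\sum_{j\ge2} z_j\le\sqrt d$. This proves part 1.

By (F2), w.o.p. all steps are typical. Given the first coordinate's path and all the $z_j$, the other coordinates evolve independently, and (3) applies to each. It applies to the first coordinate as well.

We have $1/\Psi(x)\ge\exp((\ln d)^{3/2})$ for $|x|\ge1+(\ln d)^{-1/2}$, so Markov's inequality gives the first claim of part 2. For $j\ge2$, a typical increment has size at most $m$ and conditional mean $O(\Lambda m^2)$. Azuma's inequality then gives the second claim.

Put $\phi(U)=\prod_{j\ge2}\Psi(U_j/b_j)\le1$. For typical steps, $\prod_{j\ge2}\cos(\nu_jz_j)=e^{-\kappa_b+o(1)}$. Inserting (2) in (4) and telescoping gives

$$\ln J_{i,t}\le(t-i)\left(\kappa_b+\frac{dv^2}2+o(1)\right)+dv\,(U_{t,1}-U_{i,1})+\ln\frac1{\phi(U_i)}.\tag{5}$$

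By (3), independence and Markov's inequality, w.o.p. $1/\phi(U_i)\le(6e\Lambda)^d=d^{o(d)}$ for all $i$. The middle term of (5) is $O(\sqrt d)$ by part 2. This proves part 3.

If $|v|\le1/d$ and $i=0$, the last term of (5) vanishes and the middle term is at most $tm$. This gives the first claim of part 4.

For the second, the first coordinate of a step has density at most $(1+o(1))f$. During a fixed number of typical steps, $|U_{t,j}|=O(m)$. So the sign in coordinate $j\ge2$ has mean of size $|\tan(\nu_jU_{t,j})\tan(\nu_jz_j)|=O(m^2)$. The $\chi^2$-distance of these signs from fair signs is $O(dm^4)=o(1)$. ∎

*Proof (Lemma 3).* Put $\kappa=\ln D$. For $\eta\le w_{\min}/10$, let $\kappa_R'$ and $\kappa_H'$ be $\kappa_R$ and $\kappa_H$ multiplied by $(1-6\eta/w_{\min})^{-2}$. Since $D>D_c$, we can choose $\eta$ small and $u>0$ so that $\kappa>\kappa_R'$ and the following hold.

- If $\ell=\infty$, then $u<\kappa-\kappa_H'$. In this case put $\chi=0$.
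- If $\ell<\infty$, then $u>\kappa_H'-\kappa$ and $\chi:=\ell\sqrt{u/2}<1/4$.

Put $c=(\kappa-\kappa_R')/2$. Choose $\mu<1/2$ and $\beta$ with $1/4<\beta<\mu-\chi$. The law $Q$ has three phases.

1. Run the window walk from $x_s$ for $T_1=\lceil d\ln d/c\rceil$ steps, with $b_j=a_j/2-3\eta$ for $j\ge2$ and drift $-a_1/(2T_1)$.
2. Let $x_R$ be the center of $R_-$. Put $v=(x_R-Y_{T_1})/\tau$, or $v=0$ if $Y_{T_1}\notin R_-$. Take the $\tau$ steps $v+\zeta_t$, where $(\zeta_t)$ is uniform on $\mathcal Z_v$.
3. Run a new window walk with $b_j=w_j/2-3\eta$ for $j\ge2$ and drift $\sqrt{2u/d}$. Stop after $T_3=\lfloor(L/2+a_1/2-3\eta)\sqrt{d/(2u)}\rfloor$ steps.

The total length $T$ is polynomial in $d$, and $e^{cT}\ge d^d$. Lemma 6(4) gives the condition on the first $k$ steps. It remains to show that the path is good w.o.p.

*Position.* We use Lemma 6(2). In phase 1 the path stays in $\Gamma$ for $t\le d^{0.9}$. For $t\ge d^{0.9}-1$, the drift has carried it a distance $\Omega(d^{-0.1}/\ln d)\gg b_1$ into the room, so it stays in $R_-$. Each edge thus lies in one of these two convex sets.

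The segment from $Y_{T_1}$ to $x_R$ is at least $2\eta$ from every wall of $R_-$. So phase 2 stays in $R_-$, and it ends within $\ell_\infty$-distance $\eta$ of $x_R$.

In phase 3, the path stays in $\Gamma$, with $|Y_{t,j}|\le w_j/2-\eta$ for $j\ge2$. Its first coordinate stays below $-\eta$ and ends above $-5\eta\ge-a_1/2$. This proves (G4), and (G1) apart from the lower bound on edge lengths.

*Spacing.* Let $Q^\circ$ be the law obtained by making the steps of phase 2 independent and uniform on $B\cap(v+B')$. Lemma 5 gives $Q\le e^{o(d)}Q^\circ$. It also shows that this intersection has volume at least $\operatorname{vol}(\mathcal Z_v)^{1/\tau}\ge e^{-o(d)}\omega$.

With Lemma 6(1), every step under $Q^\circ$ therefore has conditional density at most $e^{o(d)}$. For $i\le t-2$, conditioning on time $t-2$ gives

$$Q(|Y_t-Y_i|\le1)\le e^{o(d)}\sigma_2=e^{-\Omega(d)}.$$

Similarly, a given step is shorter than $1/2$ with probability at most $e^{o(d)}2^{-d}$. A union bound completes (G1) and proves (G2).

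*Population.* Unrolling the definition of $N_t$ gives

$$N_t=\min\left\{\frac{D^t}{J_{0,t}},\ d^{\mu d}\min_{1\le i\le t}\frac{D^{t-i}}{J_{i,t}}\right\}.$$

In phase 1, $\kappa_b\le\kappa_R'+o(1)$. Parts 3 and 4 of Lemma 6 give $N_t\ge\min\{e^{ct},d^{\mu d-o(d)}\}$. In particular, $N_{T_1}\ge d^{\mu d-o(d)}$.

In a later phase that begins at time $t_0$, the same recursion gives

$$N_t\ge N_{t_0}\min_{t_0\le i\le t}\frac{D^{t-i}}{J_{i,t}}.\tag{6}$$

In phase 2, Lemma 5 bounds the joint density of the steps by $d^{o(d)}$, and hence also each marginal density $J_{t_0,t}$. Moreover $Q(J_{t_0,i}\le e^{-d})\le e^{-d}$. So w.o.p. $J_{i,t}=J_{t_0,t}/J_{t_0,i}\le d^{o(d)}$, and the minimum in (6) is at least $d^{-o(d)}$.

In phase 3, Lemma 6(3) gives

$$\ln\frac{D^{t-i}}{J_{i,t}}\ge(t-i)(\kappa-\kappa_H'-u-o(1))-o(d\ln d).$$

If $\ell=\infty$, the coefficient of $t-i$ is positive. Otherwise it is at least $-2u$, and $2uT_3=(\chi+o(1))d\ln d$. In both cases $N_t\ge d^{(\mu-\chi)d-o(d)}\ge d^{\beta d}$ throughout phases 2 and 3. This proves (G3). ∎

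### A.6 Proofs of Theorem 1 and Corollary 1

*Proof (Theorem 1).* We first treat the Poisson model. Proposition 1 gives both upper bounds on the success probability.

For $D>D_c$, choose $\varepsilon>0$ with $D-\varepsilon>D_c$. Split $\Pi$ into independent processes of mean degrees $D-\varepsilon$ and $\varepsilon$. Apply Lemmas 2 and 3 to the first process in $\{x_1<0\}$, and their mirror images in $\{x_1>0\}$. The two halves are independent, so both clusters exist with probability at least $\theta(D-\varepsilon)^2-o(1)$. By Lemma 4, the second process then joins them with probability $1-o(1)$. Now let $\varepsilon\to0$.

For a fixed sample size, note that $\mathrm P(B_r)\to0$, so $n\to\infty$. With probability $1-o(1)$, the $n$ samples can be placed between nested Poisson processes of mean degrees $D-\varepsilon$ and $D+\varepsilon$. Adding samples cannot destroy a path of a radius PRM, and $\theta$ is continuous. The result follows on letting $\varepsilon\to0$. ∎

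*Proof (Corollary 1).* Here $\ell=0$ and $\kappa_R=2\pi^2\delta^2$. The function $\theta$ is strictly increasing on $(1,\infty)$, and the second entry in $D^*$ solves $\theta(D)^2=1-\gamma$. Theorem 1 and monotonicity in $n$ give the formula for $n^*$.

The ratio follows from $\mathrm P(B_{\delta/2})=4^{-d}\mathrm P(B_{2\delta})$ and $\log_2(1/\mathrm P(B_{\delta/2}))=(d/2)\log_2d+O(d)$. ∎
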